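# The Exact Worst-Case Price of Ensembling in Gaussian Process Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of Gaussian processes (GPs) lets a temporal-difference (TD) learner choose its kernel online, by Bayesian reweighting of $M$ experts. The weights respond to Bellman errors, whereas the task is to predict long-term rewards. This paper determines what that mismatch costs on adversarial trajectories for the OS-EGPTD scheme of Lu and Giannakis. With discount factor $\gamma$, its competitive ratio for long-term reward prediction, over all trajectories with bounded Bellman residuals, is exactly

$$\left(\frac{\sqrt M+\gamma}{1-\gamma}\right)^2 .$$

For a single GP this is half the previously known constant. When $M\ge2$ and the residuals are bounded by $B$, the ensemble keeps the single-GP ratio if and only if its noise variance satisfies $\sigma_n^2\ge\frac{1+\gamma}{1-\gamma}B^2$. At all other noise levels the ratio is found up to an absolute constant. The lower bounds hold for almost every draw of the random features, on finitely many states inside any ball of dimension at least $M$. Tempering the weights removes the penalty.

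## 1 Introduction

Policy evaluation in reinforcement learning asks for the discounted sum of rewards that will follow each state. GPTD learning [2] places a GP prior on this value function, and treats each reward as a noisy measurement of a temporal difference. Lu and Giannakis [1] combined it with random features (RFs) [12] to obtain an online scalable scheme, OS-GPTD. They also proposed OS-EGPTD, which runs $M$ such learners with different kernels and averages them with posterior weights.

*Worst-case analysis* of TD learning goes back to Schapire and Warmuth [3]. It compares the learner's cumulative prediction error with that of the best fixed function on an arbitrary trajectory. The factor $(1+\gamma)^2/(1-\gamma)^2$ appears in Li's upper bound for the residual gradient method [4]. Sun and Bagnell [5] obtained twice this factor for any learner that has no Bellman regret and whose successive estimates change slowly. That result is applied to OS-GPTD in [1]. The ensemble is not analyzed there, and the same route is unavailable, because posterior weights can oscillate forever.

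For *ensembles*, the guarantees of [6, 7] concern the logarithmic loss, which is the loss that drives the weights. Approximation factors for value estimation [8] and oracle inequalities for selecting among value functions [9] are available for stochastic data. None of these addresses the following question: how much long-term prediction accuracy can be lost by adding kernels to the dictionary, and when is nothing lost?

**Contributions.**

- **c1)** The worst-case ratio of OS-EGPTD is shown to be $(\sqrt M+\gamma)^2/(1-\gamma)^2$. The upper bound holds at every horizon and needs no stability of the weights. The matching lower bound is attained by the algorithm itself, with its actual features.
- **c2)** A necessary and sufficient condition is given for ensembling to cost nothing. It is stricter, by the factor $(1+\gamma)/(1-\gamma)$, than the classical condition for logarithmic regret of weighted averages [10].
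- **c3)** Between these regimes, the ratio is determined up to an absolute constant, uniformly in all parameters. In particular, an ensemble can have logarithmic Bellman regret and still predict worse than each of its members.

## 2 Preliminaries

Fix $\gamma\in(0,1)$ and a state space $\mathcal S\subseteq\mathbb R^d$. A trajectory is any infinite sequence $\mathbf s_1,r_1,\mathbf s_2,r_2,\ldots$ with bounded rewards. Its long-term reward at slot $t$ is $\bar v_t:=\sum_{k\ge0}\gamma^kr_{t+k}$.

Expert $m\in\{1,\ldots,M\}$ draws frequencies $\boldsymbol\zeta^m_1,\ldots,\boldsymbol\zeta^m_D$ from the spectral distribution of its kernel, and forms the unit vector

$$\boldsymbol\phi^m(\mathbf s):=D^{-1/2}\big[\sin(\boldsymbol\zeta_1^{m\top}\mathbf s),\cos(\boldsymbol\zeta_1^{m\top}\mathbf s),\ldots,\sin(\boldsymbol\zeta_D^{m\top}\mathbf s),\cos(\boldsymbol\zeta_D^{m\top}\mathbf s)\big]^\top .$$

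Put $\mathbf h_t^m:=\boldsymbol\phi^m(\mathbf s_t)-\gamma\boldsymbol\phi^m(\mathbf s_{t+1})$. The expert models $r_t$ as $\mathcal N(\mathbf h_t^{m\top}\boldsymbol\theta,\sigma_n^2)$, with prior $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\sigma_{\theta^m}^2\mathbf I)$. With $\lambda_m:=\sigma_n^2/\sigma_{\theta^m}^2$, its posterior mean after slot $t$ is

$$\boldsymbol\theta_t^m=(\mathbf J_t^m)^{-1}\mathbf g_t^m,\qquad \mathbf J_t^m:=\lambda_m\mathbf I+\sum_{\tau\le t}\mathbf h_\tau^m\mathbf h_\tau^{m\top},\qquad \mathbf g_t^m:=\sum_{\tau\le t}r_\tau\mathbf h_\tau^m .$$

Its Bellman residual and its loss at slot $t$ are

$$b_t^m:=\mathbf h_t^{m\top}\boldsymbol\theta^m_{t-1}-r_t,\qquad l_t^m:=\frac{(b_t^m)^2}{1+x_t^m}+\sigma_n^2\log(1+x_t^m),$$

where $x_t^m:=\mathbf h_t^{m\top}(\mathbf J_{t-1}^m)^{-1}\mathbf h_t^m$. With $L_t^m:=\sum_{\tau\le t}l_\tau^m$, the ensemble weights are

$$w_t^m:=\frac{\exp(-\eta L_t^m)}{\sum_j\exp(-\eta L_t^j)} .\tag{1}$$

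The expert's predictive law for $r_t$ is Gaussian with variance $\sigma_n^2(1+x_t^m)$. Hence (1) is exactly the Bayes update of OS-EGPTD when $\eta=1/(2\sigma_n^2)$. We allow any $\eta>0$, so that tempered weights are covered too. The case $M=1$ is OS-GPTD.

The prediction errors of expert $m$ and of the ensemble are

$$e_t^m:=\boldsymbol\phi^m(\mathbf s_t)^\top\boldsymbol\theta_{t-1}^m-\bar v_t,\qquad e_t:=\sum_m w_{t-1}^me_t^m .$$

A *comparator* is a fixed function $v^*=\boldsymbol\phi^m(\cdot)^\top\boldsymbol\theta^*$, for any $m$ and $\boldsymbol\theta^*$. Its error is $e_t^*:=v^*(\mathbf s_t)-\bar v_t$. We write $\|e\|_T^2:=\sum_{t\le T}e_t^2$.

## 3 Worst-case performance analysis

As in [1], we bound the learners' Bellman residuals.

- **as1)** $|b_t^m|\le B$ for all $m$ and $t$.

The *competitive ratio* $\rho$ is the infimum of those $c\ge0$ for which

$$\limsup_{T\to\infty}\frac1T\big(\|e\|_T^2-c\|e^*\|_T^2\big)\le0$$

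holds for every comparator and every trajectory satisfying as1). It will be described in terms of

$$\rho_0:=\left(\frac{1+\gamma}{1-\gamma}\right)^2,\qquad \chi:=2\eta B^2\,\frac{1+\gamma}{1-\gamma},\qquad \chi_+:=\max\{1,\chi\}.$$

For Bayes weights, $\chi=\frac{1+\gamma}{1-\gamma}B^2/\sigma_n^2$. All proofs are in the appendices.

### 3.1 Long-term reward prediction error bound

The first step replaces each learner by a bounded scalar sequence. Define

$$z_t^m:=\sum_{k\ge0}\gamma^kb_{t+k}^m,\qquad\text{so that}\qquad b_t^m=z_t^m-\gamma z_{t+1}^m,\qquad |z_t^m|\le E:=\frac B{1-\gamma}.\tag{2}$$

Let $\xi_t:=\max_m|l_t^m-(b_t^m)^2|$ and $\Lambda_T:=\min_mL_T^m$. In the upper bounds, $T\ge2$ and implied constants depend only on the algorithm's parameters, on $B$, and on bounds for $|r_t|$ and $\|\boldsymbol\theta^*\|$.

**Lemma 1.** *Under as1), the following hold for every expert and every comparator.*

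*(a)* $\sum_{t\ge1}(e_t^m-z_t^m)^2=O(1)$.

*(b)* $\sum_{t\le T}\xi_t=O(\log T)$.

*(c)* $\Lambda_T\le\sum_{t\le T}(e_t^*-\gamma e_{t+1}^*)^2+O(\log T)\le(1+\gamma)^2\|e^*\|_T^2+O(\log T)$.

We also need an inequality that compares two exponential rates. Its case $\alpha'=0$ is the exp-concavity of the square loss used in [10].

**Lemma 2.** *Let $X$ be a random variable with $|X|\le R$, and let $\alpha>\alpha'\ge0$ satisfy $2(\alpha+\alpha')R^2\le1$. Then*

$$\mathbb E\,e^{-\alpha X^2}\le e^{-(\alpha-\alpha')(\mathbb EX)^2}\;\mathbb E\,e^{-\alpha'X^2}.$$

**Theorem 1.** *Under as1), for every choice of frequencies and every comparator,*

$$\|e\|_T\le\frac{\min\{\sqrt M+\gamma,\ (1+\gamma)\sqrt{\chi_+}\}}{1-\gamma}\,\|e^*\|_T+O\big(\sqrt{\log T}\big).$$

The term $\sqrt M+\gamma$ comes from time reversal. The reversed residual $\tilde b_t:=z_{t+1}-\gamma z_t$ has the same cumulative square as $b_t$, up to boundary terms, and

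$$(1-\gamma^2)z_{t+1}=\tilde b_t+\gamma b_t.\tag{3}$$

The weights used at slot $t+1$ have already penalized $b_t$, which contributes $\gamma$. They have not penalized $\tilde b_t$. The adversary can collect that part from each expert in turn, which contributes $\sqrt M$.

### 3.2 Matching lower bounds

The lower bounds require enough states to tell the experts apart.

- **as2)** The frequencies are independent and have densities on $\mathbb R^d$. Either $d\ge M$ and $\mathcal S$ has nonempty interior, or $\mathcal S=\mathbb R^d$ with any $d\ge1$.

The density condition holds for Gaussian, Laplace and Cauchy kernels.

**Lemma 3.** *Under as2), with probability one there exist states $\mathbf o_1,\ldots,\mathbf o_{2D-1}$, called anchors, unit vectors $\mathbf u^1,\ldots,\mathbf u^M$, and $\delta_0>0$ with the following properties.*

*(a) For each $m$, the vectors $\boldsymbol\phi^m(\mathbf o_j)$ span the hyperplane orthogonal to $\mathbf u^m$.*

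*(b) With $\mathbf f(\mathbf s):=(\mathbf u^{m\top}\boldsymbol\phi^m(\mathbf s))_{m=1}^M$, the closure of $\mathbf f(\mathcal S)$ contains $[-\delta_0,\delta_0]^M$.*

We next describe error sequences that an adversary can impose on the experts. A *pattern* consists of a positive probability vector $(\pi_0^m)$ and real numbers $z_k^m$, $0\le k\le n$, with $z_0^m=z_n^m=0$. Its residuals are $\beta_k^m:=z_k^m-\gamma z_{k+1}^m$. We require that the *cost* $\ell:=\sum_{k<n}(\beta_k^m)^2$ be positive and the same for all $m$. The *gain* is

$$G:=\sum_{k<n}\Big(\sum_m\pi_k^mz_k^m\Big)^2,\qquad \pi_k^m\propto\pi_0^m\exp\Big(-\eta\sum_{j<k}(\beta_j^m)^2\Big).$$

**Lemma 4.** *Suppose the conclusion of Lemma 3 holds. Consider a pattern with $\max|\beta_k^m|<B$, and let $0\le c<(1+\gamma)^2G/\ell$. There is a trajectory on finitely many states, satisfying as1) and $|r_t|\le B$, on which the comparator $v^*=0$ gives*

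$$\limsup_{T\to\infty}\frac1T\big(\|e\|_T^2-c\|e^*\|_T^2\big)>0 .$$

*Consequently $\rho\ge(1+\gamma)^2G/\ell$.*

The adversary first presents alternating rewards that all experts fit, so that they gain a lead in Bellman error over the zero function. It then switches the rewards off, and makes the experts spend that lead on copies of the pattern. Suitable patterns give the main result.

**Theorem 2.** *Under as2), with probability one the following hold for all $B>0$ and $\eta>0$.*

*(i) $\rho\ge\rho_0$, with equality if and only if $M=1$ or $\chi\le1$.*

*(ii) $\rho\le\left(\dfrac{\sqrt M+\gamma}{1-\gamma}\right)^2$, and $\rho$ converges to this value as $\chi\to\infty$.*

*(iii) $\frac1{200}\min\{M,\chi_+\}\le\rho/\rho_0\le\min\{M,\chi_+\}$.*

**Remark 1.** The benchmark in [1] is a function $v$ in the kernel's reproducing kernel Hilbert space, handled through a uniform RF approximant. If $v$ is uniformly within $\epsilon$ of a comparator, Theorem 1 holds with $\|e^*\|_T$ replaced by $(\sum_{t\le T}(v(\mathbf s_t)-\bar v_t)^2)^{1/2}+\epsilon\sqrt T$. The lower bounds use the zero function, which lies in every such space.

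**Remark 2.** The lower bounds concern this algorithm, with $D$ fixed and the trajectory chosen after the features are drawn. They hold in arbitrarily small balls, where the RF approximants of the kernels are uniformly accurate. They are not lower bounds for all TD methods.

## 4 Consequences for TD learning with ensemble GPs

**The known constant.** For OS-GPTD, the constant $2\rho_0$ of [1, Thm. 2] can be replaced by $\rho_0$, and by nothing smaller. For OS-EGPTD, the constant $2\rho_0$ fails for large $B$ exactly when $\sqrt M+\gamma>\sqrt2(1+\gamma)$. This occurs for every $\gamma$ if $M\ge4$, and for $\gamma<(\sqrt3-\sqrt2)/(\sqrt2-1)\approx0.767$ if $M=3$.

**Worse than every member.** Theorem 1 with $M=1$ and $v^*=0$ gives $\|e^m\|_T^2\le\rho_0\|\bar v\|_T^2+o(T)$ for each expert. Suppose $M\ge2$ and $\chi>1$. On the trajectories of Lemma 4 used for Theorem 2, the ensemble's cumulative error then exceeds that of its *worst* member by a fixed factor, at infinitely many horizons. For large $\chi$, this factor can be taken arbitrarily close to $(\sqrt M+\gamma)^2/(1+\gamma)^2$.

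**Bellman regret does not reveal the penalty.** At the classical rate $\eta=1/(2B^2)$, the ensemble has $O(\log T)$ Bellman regret (Appendix C). Yet $\chi=(1+\gamma)/(1-\gamma)$ at that rate. For $M\ge1/(1-\gamma)$, Theorem 2(iii) gives $\rho=\Theta((1-\gamma)^{-3})$, against $\Theta((1-\gamma)^{-2})$ for a single GP.

**A remedy.** Leave the experts unchanged, and raise the predictive likelihood in the weight update to the power

$$\min\Big\{1,\ \frac{1-\gamma}{1+\gamma}\cdot\frac{\sigma_n^2}{B^2}\Big\}.$$

Then $\chi\le1$, so $\rho=\rho_0$ for a dictionary of any size. Tempering is an established repair for misspecified Bayesian models [11]. Theorem 2(i) shows that, for $M\ge2$, this is the least tempering that suffices here.

## 5 Conclusions

Bayesian kernel selection can multiply the worst-case prediction ratio of GPTD by $(\sqrt M+\gamma)^2/(1+\gamma)^2$, and by no more. For two or more kernels, the penalty is absent exactly when $\chi\le1$, and it has order $\min\{M,\chi\}$ above that threshold. The exact value of $\rho$ at a given finite $\chi>1$ remains open.

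## A Proof of Lemma 1

Fix an expert and drop its index. Put $F_t:=\sum_{\tau\le t}r_\tau^2$, and call $\mathcal E_t:=\boldsymbol\theta_t^\top\mathbf g_t$ the expert's *energy*. The Sherman–Morrison formula gives

$$\boldsymbol\theta_t-\boldsymbol\theta_{t-1}=-\frac{b_t}{1+x_t}\mathbf J_{t-1}^{-1}\mathbf h_t .\tag{4}$$

Take the inner product with $\mathbf g_t=\mathbf g_{t-1}+r_t\mathbf h_t$, and use $\mathbf h_t^\top\boldsymbol\theta_{t-1}=b_t+r_t$. This yields the standard ridge identity (see [13])

$$\mathcal E_t-\mathcal E_{t-1}=r_t^2-\frac{b_t^2}{1+x_t}.\tag{5}$$

Since $\det\mathbf J_t=(1+x_t)\det\mathbf J_{t-1}$ and $\|\mathbf h_t\|\le2$,

$$L_T=F_T-\mathcal E_T+\sigma_n^2\sum_{t\le T}\log(1+x_t),\qquad \sum_{t\le T}\log(1+x_t)\le2D\log(1+4T/\lambda).\tag{6}$$

Equations (4)–(6) do not use as1).

**(a)** Let $\mathbf d_t:=\boldsymbol\theta_t-\boldsymbol\theta_{t-1}$. As in [1], equation (4) gives $\|\mathbf d_t\|^2\le B^2\,\mathrm{Tr}(\mathbf J_{t-1}^{-1}-\mathbf J_t^{-1})$, so $\sum_t\|\mathbf d_t\|^2\le2DB^2/\lambda$. Because $r_t=\bar v_t-\gamma\bar v_{t+1}$,

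$$e_t^m-\gamma e_{t+1}^m=b_t-\gamma\boldsymbol\phi(\mathbf s_{t+1})^\top\mathbf d_t .$$

We have $e_t^m=O(\sqrt t)$, so this recursion can be iterated to infinity. It gives $|e_t^m-z_t^m|\le\sum_{k\ge0}\gamma^{k+1}\|\mathbf d_{t+k}\|$. Minkowski's inequality proves (a).

**(b)** We have $|l_t-b_t^2|\le(B^2+\sigma_n^2)\log(1+x_t)$. Sum over slots and experts, and use (6).

**(c)** Take the expert whose features define $v^*$. Then

$$F_T-\mathcal E_T=\min_{\boldsymbol\theta}\Big[\lambda\|\boldsymbol\theta\|^2+\sum_{t\le T}(\mathbf h_t^\top\boldsymbol\theta-r_t)^2\Big],\qquad \mathbf h_t^\top\boldsymbol\theta^*-r_t=e_t^*-\gamma e_{t+1}^* .$$

With (6), this proves the first inequality. The second follows from $(e_t^*-\gamma e_{t+1}^*)^2\le(1+\gamma)(e_t^{*2}+\gamma e_{t+1}^{*2})$ and the boundedness of $e_{T+1}^*$. ∎

## B Proof of Lemma 2

Replacing $X$ by $|X|$ only strengthens the claim, so assume $X\in[0,R]$. Put $\mu:=\mathbb EX$ and $c:=(\alpha+\alpha')/2$, so that $4cR^2\le1$. Define

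$$I(y):=\frac1{\alpha-\alpha'}\int_{\alpha'}^{\alpha}e^{-uy}\,du .$$

We claim that, for $x\in[0,R]$ and $y:=x^2-\mu^2$,

$$yI(y)\ge2\mu(x-\mu).\tag{7}$$

If $y\ge0$, Jensen's inequality gives $I(y)\ge e^{-cy}\ge1-cy$. Hence

$$yI(y)-2\mu(x-\mu)\ge(x-\mu)^2\big[1-c(x+\mu)^2\big]\ge0 .$$

If $y<0$, note that $[\alpha',\alpha]\subseteq[0,2c]$ and that these intervals have the same midpoint. By convexity in $u$, $I(y)$ is at most the average of $e^{-uy}$ over $[0,2c]$. Therefore

$$yI(y)\ge\frac{1-e^{-2c(x^2-\mu^2)}}{2c}.$$

The right side is convex in $x\in[0,R]$, because $4cR^2\le1$. It vanishes at $x=\mu$ with slope $2\mu$, which proves (7).

Taking expectations in (7) gives $\mathbb Ee^{-\alpha'(X^2-\mu^2)}\ge\mathbb Ee^{-\alpha(X^2-\mu^2)}$, which is the assertion. ∎

## C Proof of Theorem 1

Let $\bar z_t:=\sum_mw_{t-1}^mz_t^m$. Lemma 1(a) gives $\|e-\bar z\|_T=O(1)$. By Lemma 1(c), it suffices to prove the two bounds

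$$\|\bar z\|_T\le\frac{\sqrt M+\gamma}{1-\gamma^2}\sqrt{\Lambda_T}+O(\sqrt{\log T}),\qquad \|\bar z\|_T\le\frac{\sqrt{\chi_+}}{1-\gamma}\sqrt{\Lambda_T}+O(\sqrt{\log T}).\tag{8}$$

**First bound.** Put $W_t:=M^{-1}\sum_me^{-\eta L_t^m}$. By Jensen's inequality,

$$\frac{W_{t-1}}{W_t}=\sum_mw_t^me^{\eta l_t^m}\ge\exp\Big(\eta\sum_mw_t^ml_t^m\Big).$$

Multiply over $t$, and use $W_0=1$, $W_T\ge M^{-1}e^{-\eta\Lambda_T}$ and Lemma 1(b). The result is a version of the be-the-leader inequality [14]:

$$\sum_{t\le T}\sum_mw_t^m(b_t^m)^2\le\Lambda_T+O(\log T).\tag{9}$$

Next fix $m$. Let $T_m$ be the last $t\in\{0,\ldots,T\}$ with $L_t^m\le\Lambda_T+\eta^{-1}\log T$. For $T_m<t\le T$ we have $w_t^m\le e^{-\eta(L_t^m-\Lambda_t)}\le1/T$, since $\Lambda_t\le\Lambda_T$. Moreover,

$$(\tilde b_t^m)^2-(b_t^m)^2=(1-\gamma^2)\big[(z_{t+1}^m)^2-(z_t^m)^2\big],$$

which telescopes. As $z_t^m$ is bounded,

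$$\sum_{t\le T}w_t^m(\tilde b_t^m)^2\le\sum_{t\le T_m}(b_t^m)^2+O(1)\le\Lambda_T+O(\log T).\tag{10}$$

Apply Minkowski's inequality in $t$ and Jensen's inequality in $m$ to (3):

$$(1-\gamma^2)\Big(\sum_{t\le T}\bar z_{t+1}^2\Big)^{1/2}\le\Big(\sum_{t\le T}\sum_mw_t^m(\tilde b_t^m)^2\Big)^{1/2}+\gamma\Big(\sum_{t\le T}\sum_mw_t^m(b_t^m)^2\Big)^{1/2}.$$

Together with (9), (10) and $|\bar z_1|\le E$, this proves the first bound in (8).

**Second bound.** Put $\alpha:=\eta(1-\gamma)/\chi_+$ and $\alpha':=\gamma\alpha$. Then $2(\alpha+\alpha')E^2=\chi/\chi_+\le1$. The identity

$$(z-\gamma z')^2=(1-\gamma)z^2-\gamma(1-\gamma)z'^2+\gamma(z-z')^2$$

gives $\eta(b_t^m)^2\ge\eta(b_t^m)^2/\chi_+\ge\alpha(z_t^m)^2-\alpha'(z_{t+1}^m)^2$. Consider the potential

$$\Phi_t:=\frac1M\sum_m\exp\big(-\eta L_t^m-\alpha'(z_{t+1}^m)^2\big).$$

Lemma 2, applied under the distribution $w_{t-1}$, yields

$$\Phi_t\le e^{\eta\xi_t}W_{t-1}\sum_mw_{t-1}^me^{-\alpha(z_t^m)^2}\le\exp\big(\eta\xi_t-(\alpha-\alpha')\bar z_t^2\big)\Phi_{t-1}.$$

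We have $\Phi_0\le1$, $\Phi_T\ge M^{-1}e^{-\eta\Lambda_T-\alpha'E^2}$, and $\alpha-\alpha'=\eta(1-\gamma)^2/\chi_+$. Taking logarithms and summing proves the second bound in (8). ∎

**Bellman regret.** Suppose $2\eta B^2\le1$. The ensemble's residual is $\bar b_t:=\sum_mw_{t-1}^mb_t^m$. Lemma 2 with rates $\eta$ and $0$ gives $W_t/W_{t-1}\le\exp(\eta\xi_t-\eta\bar b_t^2)$, so $\|\bar b\|_T^2\le\Lambda_T+O(\log T)$. The first inequality of Lemma 1(c) now gives the regret bound quoted in Section 4.

## D Proof of Lemma 3

Fix distinct interior points $\mathbf o_1,\ldots,\mathbf o_{2D-1}$ of $\mathcal S$, and define

$$\psi^m(\mathbf s):=\det\big[\boldsymbol\phi^m(\mathbf o_1),\ldots,\boldsymbol\phi^m(\mathbf o_{2D-1}),\boldsymbol\phi^m(\mathbf s)\big].$$

We first show that, for each fixed $\mathbf n\ne\mathbf 0$,

$$\mathbf n^\top\nabla\psi^m(\mathbf o_1)\ne0\quad\text{almost surely}.\tag{11}$$

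The left side is real-analytic in the frequencies of expert $m$. A nonzero real-analytic function has a null zero set, so it suffices to exhibit one choice of frequencies for which (11) holds.

Choose $\mathbf q\in\mathbb R^d$ such that $\mathbf q^\top\mathbf n\ne0$ and the numbers $\mathbf q^\top\mathbf o_j$ are distinct modulo $\pi$. Set $\boldsymbol\zeta_k^m:=(2k-1)\mathbf q$. If the left side of (11) vanished, some $\boldsymbol\theta\ne\mathbf 0$ would be orthogonal to every $\boldsymbol\phi^m(\mathbf o_j)$ and to the derivative of $\boldsymbol\phi^m$ at $\mathbf o_1$ along $\mathbf n$. With $\omega:=\mathbf q^\top\mathbf s$,

$$\boldsymbol\theta^\top\boldsymbol\phi^m(\mathbf s)=e^{-\mathrm i(2D-1)\omega}P(e^{2\mathrm i\omega})$$

for a nonzero polynomial $P$ of degree at most $2D-1$. This polynomial would have $2D-1$ distinct roots, one of them double, which is impossible. Thus (11) holds.

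In particular $\psi^m\not\equiv0$ almost surely. The anchor features are then linearly independent, and $\psi^m$ is a nonzero multiple of $\mathbf u^{m\top}\boldsymbol\phi^m$, where $\mathbf u^m$ is a unit normal to their span. This proves (a).

Suppose $d\ge M$. Condition on experts $1,\ldots,m-1$, and apply (11) with $\mathbf n$ orthogonal to their gradients at $\mathbf o_1$. By induction, all $M$ gradients are almost surely linearly independent. So $\mathbf f$ has a surjective derivative at $\mathbf o_1$, where it vanishes. Its image contains a neighborhood of $\mathbf 0$, which gives (b).

Suppose instead that $\mathcal S=\mathbb R^d$. The first coordinates of the $MD$ frequencies are almost surely linearly independent over $\mathbb Q$. Kronecker's theorem states that the real multiples of such a vector are dense in $(\mathbb R/2\pi\mathbb Z)^{MD}$. Hence all $MD$ phases can be approximated independently. As the phases of expert $m$ vary freely, $\mathbf u^{m\top}\boldsymbol\phi^m$ covers $[-D^{-1/2},D^{-1/2}]$. This again gives (b). ∎

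## E Proof of Lemma 4

Put $a:=B/8$ and $Z:=\max\{a,\max|z_k^m|\}$. We choose a small $\varepsilon\in(0,1)$, with $\varepsilon a\le\delta_0$, and then a sufficiently small $\delta>0$. Both stay fixed along the trajectory.

By Lemma 3(b), there is a finite set of states, containing the anchors, such that every $\mathbf p\in[-\delta_0,\delta_0]^M$ is coordinatewise within $\delta$ of $\mathbf f(\mathbf s)$ for some $\mathbf s$ in the set. To *request* $\mathbf p$ means to move to such a state. A request for $\mathbf 0$ is always answered by $\mathbf o_1$. We prescribe a bounded sequence $\bar v_t$ and set $r_t:=\bar v_t-\gamma\bar v_{t+1}$, so that $\bar v_t$ is indeed the long-term reward.

The trajectory is an infinite sequence of epochs. Each has an integer parameter $N$, chosen sufficiently large after all earlier epochs are fixed. Below, $o(\cdot)$ refers to $N\to\infty$ with the past, $\varepsilon$ and $\delta$ fixed. Constants in $O(\cdot)$ are independent of $\varepsilon$, $\delta$, $N$ and the past.

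An epoch has three stages, each beginning and ending at $\mathbf o_1$ with $\bar v=0$.

1. **Anchoring.** Keep $\bar v=0$. Visit each anchor and make $\lceil C_0N/\delta\rceil$ self-transitions there. The constant $C_0$ is fixed in Step 1.
2. **Charging.** Make $N$ transitions. The $k$th new state has $\bar v=(-1)^ka$ for $k<N$, and $\bar v=0$ for $k=N$. It is reached by requesting $(\varepsilon\bar v,\ldots,\varepsilon\bar v)$. In these slots, $\gamma a\le|r_t|\le2a$.
3. **Discharging.** Keep $\bar v=0$, and make the $O(N)$ requests specified in Step 4.

**Step 1: each expert is effectively scalar.** Fix an expert, and split coordinates into the direction $\mathbf u$ and its orthogonal complement:

$$\boldsymbol\theta_t=\begin{bmatrix}\vartheta_t\\ \boldsymbol\theta_\perp\end{bmatrix},\qquad \mathbf g_t=\begin{bmatrix}g_1\\ \mathbf g_\perp\end{bmatrix},\qquad \mathbf J_t=\begin{bmatrix}J_{11}&\mathbf j^\top\\ \mathbf j&\mathbf J_\perp\end{bmatrix}.$$

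By Lemma 3(a), anchoring slots change only $\mathbf J_\perp$. For a suitable $C_0$, the anchoring stage ends with $\mathbf J_\perp\succeq5a^2N\delta^{-1}\mathbf I$. For large $N$, we have $F_t\le5a^2N$ until the next epoch starts charging. Hence $\mathbf J_\perp\succeq F_t\delta^{-1}\mathbf I$ at all times.

The number of non-anchoring slots up to time $t$ is $O(F_t)$, so $\|\mathbf j\|$ and $\|\mathbf g_\perp\|$ are $O(F_t)$. In charging slots $\mathbf u^\top\mathbf h_t=\varepsilon r_t+O(\delta)$, and in all other slots $r_t=0$. Therefore

$$g_1=(\varepsilon+O(\delta))F_t,\qquad J_{11}\ge(\varepsilon^2-O(\delta))F_t .$$

If $F_t=0$, then $\boldsymbol\theta_t=\mathbf 0$. Otherwise, block elimination gives

$$\vartheta_t=\frac{g_1-\mathbf j^\top\mathbf J_\perp^{-1}\mathbf g_\perp}{J_{11}-\mathbf j^\top\mathbf J_\perp^{-1}\mathbf j}=\frac{\varepsilon+O(\delta)}{J_{11}/F_t+O(\delta)}\in(0,2/\varepsilon].\tag{12}$$

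From $\boldsymbol\theta_\perp=\mathbf J_\perp^{-1}(\mathbf g_\perp-\vartheta_t\mathbf j)$ and the block inverse formula, we also obtain

$$\|\boldsymbol\theta_\perp\|=O(\delta/\varepsilon),\qquad \frac{\mathcal E_t}{F_t}=\varepsilon\vartheta_t+O(\delta/\varepsilon),\qquad \|\mathbf J_t^{-1}\|=O\Big(\frac1{\varepsilon^2F_t}\Big).\tag{13}$$

These estimates hold whichever states are used during discharging.

Every state used in anchoring or charging has $|\mathbf u^\top\boldsymbol\phi|\le\varepsilon a+\delta$. By (12) and (13), the value predicted there has modulus at most $2a+O(\delta/\varepsilon)\le3a$. Thus $|b_t|\le3a+3a+2a=B$ in these two stages.

**Step 2: the state after charging.** Write $X\simeq Y$ if $|X-Y|\le C_\varepsilon\delta+o(1)$, uniformly over the slots in question, where $C_\varepsilon$ is independent of $\delta$, $N$ and the past. For fixed $\varepsilon$, such errors can be made as small as desired.

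Let $F$ be the value of $F_t$ at the end of charging. It stays constant during discharging, and

$$F=(1+\gamma)^2a^2N+o(N).$$

At the end of charging, $J_{11}/F\simeq\varepsilon^2$. Equations (12) and (13) give $\mathcal E^m/F\simeq1$. The elapsed time is $O(N/\delta)$, so (6) gives $L^m/N\simeq0$.

Define $U^m:=L^m+\eta^{-1}\log\pi_0^m$ and the *imbalance* $\Delta:=\max_mU^m-\min_mU^m$. The ensemble weights are proportional to $\pi_0^me^{-\eta U^m}$, so they equal $\pi_0$ when $\Delta=0$. For small $\delta$ and large $N$, discharging therefore starts with

$$\mathcal E^m\ge(1-\varepsilon)F\quad\text{for all }m,\qquad \Delta\le\varepsilon N.\tag{14}$$

**Step 3: steering the errors.** During discharging, (4), (12) and (13) give $x_t^m=o(1)$ and $\|\boldsymbol\theta_t^m-\boldsymbol\theta_{t-1}^m\|=o(1)$. Suppose that

$$\mathcal E_{t-1}^m\ge2\varepsilon ZF/\delta_0\quad\text{for all }m.\tag{15}$$

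Then (13) gives $\vartheta_{t-1}^m\ge Z/\delta_0$. For any targets $z^m\in[-Z,Z]$, we may therefore choose $\mathbf s_{t+1}$ by requesting $(z^m/\vartheta_{t-1}^m)_m$. This yields

$$e_{t+1}^m\simeq\boldsymbol\phi^m(\mathbf s_{t+1})^\top\boldsymbol\theta_{t-1}^m\simeq z^m .$$

The initial state $\mathbf o_1$ corresponds to the target zero. If two successive targets of an expert are $z$ and $z'$, then, using (5),

$$b_t\simeq z-\gamma z',\qquad l_t\simeq(z-\gamma z')^2,\qquad \mathcal E_{t-1}-\mathcal E_t\simeq(z-\gamma z')^2 .\tag{16}$$

The steering errors do not accumulate, since each request uses the current $\vartheta_{t-1}^m$.

**Step 4: the discharging schedule.** A *pulse* is the two-slot target sequence $0,p^m,0$, where

$$(1+\gamma^2)(p^m)^2=\min\{a^2,\ \max_jU^j-U^m\}.$$

By (16), a pulse replaces $\Delta$ by $\max\{\Delta-a^2,0\}$, up to an error $\simeq0$. It uses at most $2a^2$ of each expert's energy.

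Begin with $\lceil2\varepsilon N/a^2\rceil$ pulses. While $\Delta\ge a^2$, each lowers $\Delta$ by at least $a^2/2$. Once $\Delta<a^2$, each leaves $\Delta\simeq0$. By (14), these pulses end with $\Delta\simeq0$. They use at most $5\varepsilon N\le5\varepsilon F/a^2$ of each expert's energy.

Then play $Q$ rounds, each consisting of the pattern followed by one pulse, where

$$Q:=\Big\lfloor\frac{(1-C_1\varepsilon)F}{\ell+\varepsilon}\Big\rfloor,\qquad C_1:=1+\frac5{a^2}+\frac{2Z}{\delta_0}.$$

A round starts with $\Delta\simeq0$. By (16), the weights at index $k$ of the pattern are $\simeq\pi_k$, so the round adds at least $G-\varepsilon$ to $\|e\|^2$.

All experts have the same cost $\ell$, so $\Delta\simeq0$ after the pattern. The closing pulse therefore uses energy $\simeq0$. It also resets $\Delta$ to the error of a single pulse, which prevents accumulation across rounds. Each round thus uses at most $\ell+\varepsilon$ of each expert's energy.

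By (14) and induction over the slots, the energies never fall below

$$(1-\varepsilon)F-5\varepsilon F/a^2-(1-C_1\varepsilon)F=2\varepsilon ZF/\delta_0 .$$

So (15) holds throughout, and every request is feasible. The stage has $O(N)$ slots, as required. The residuals of the pattern and of the pulses are bounded by a constant smaller than $B$, so (16) gives as1) in this stage too.

**Step 5: conclusion.** Let $T$ be the last slot of the epoch. Then $T=O(N/\delta)$, and $\|e^*\|_T^2=\|\bar v\|_T^2=a^2N+o(N)$. Hence

$$\frac{\|e\|_T^2-c\|e^*\|_T^2}{N}\ge a^2\Big[(1+\gamma)^2(1-C_1\varepsilon)\frac{G-\varepsilon}{\ell+\varepsilon}-c\Big]-o(1).$$

The bracket is positive for small $\varepsilon$. Since $\delta$ is fixed, $T^{-1}(\|e\|_T^2-c\|e^*\|_T^2)$ exceeds one positive constant at the end of every epoch. ∎

## F Proof of Theorem 2

The upper bounds follow from Theorem 1, the fact that $\|e^*\|_T=O(\sqrt T)$, and the inequality $\sqrt M+\gamma\le(1+\gamma)\sqrt M$.

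For the lower bounds, work on the event of Lemma 3 and apply Lemma 4. A pattern for $K\le M$ experts gives one for $M$ experts with the same cost and gain: duplicate one sequence, and split its initial weight among the copies.

**A rotating pattern.** Fix $K\le M$ and $0\le\tau<1/\sqrt K$, and put $q:=(\gamma+\tau)/(1+\gamma\tau)$. For $0<A<B/(1-\gamma^2)$, consider the two-sided sequence

$$y_k:=Aq^{-k}\quad(k\le0),\qquad y_k:=A\gamma^k\quad(k\ge0).$$

Its residuals $\beta_k=y_k-\gamma y_{k+1}$ equal $A(q-\gamma)q^{-k-1}$ for $k<0$, and $A(1-\gamma^2)\gamma^k$ for $k\ge0$. We have

$$q-\gamma=\frac{\tau(1-\gamma^2)}{1+\gamma\tau},\qquad 1-q^2=\frac{(1-\gamma^2)(1-\tau^2)}{(1+\gamma\tau)^2}.$$

It follows that $\max_k|\beta_k|=A(1-\gamma^2)<B$, and that

$$\ell:=\sum_k\beta_k^2=\frac{A^2(1-\gamma^2)}{1-\tau^2},\qquad \sum_{k<0}\beta_k^2=\tau^2\ell,\qquad \sum_{k\le0}y_k^2=\frac{(1+\gamma\tau)^2}{(1-\gamma^2)^2}\,\ell .\tag{17}$$

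Truncate the sequence by setting $y_k=0$ for $|k|\ge k_0$. As $k_0\to\infty$, its largest residual and the three sums in (17) converge to the stated values.

Let the $K$ experts play this finite sequence one after another, each having target zero outside its own turn. Take $\pi_0^m\propto e^{-\eta\ell(m-1)/K}$. When a turn starts, the other experts' weights relative to the active one are $e^{-\eta\ell i/K}$, for $i=1,\ldots,K-1$. At all indices $k\le0$ of its turn, the active expert therefore has weight at least

$$\Big[1+\sum_{i=1}^{K-1}e^{-\eta\ell(i/K-\tau^2)}\Big]^{-1},$$

in the limit $k_0\to\infty$. Count only these indices in $G$. As $A\uparrow B/(1-\gamma^2)$,

$$\eta\ell\to\frac{\chi}{2(1+\gamma)^2(1-\tau^2)}\ge\frac\chi8 .$$

Lemma 4 and (17) now give

$$\rho\ge\frac{K(1+\gamma\tau)^2}{(1-\gamma)^2}\Big[1+\sum_{i=1}^{K-1}e^{-\chi(i/K-\tau^2)/8}\Big]^{-2}.\tag{18}$$

Taking $K=1$ and $\tau\uparrow1$ in (18) proves $\rho\ge\rho_0$.

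Taking $K=M$, then $\chi\to\infty$, and then $\tau\uparrow1/\sqrt M$ proves (ii).

For (iii), the case $\chi<8$ follows from $\rho\ge\rho_0$. If $\chi\ge8$, take $\tau=0$ and $K=\min\{M,\lfloor\chi/8\rfloor\}\ge\min\{M,\chi\}/16$. The bracket in (18) is at most $(1-e^{-1})^{-1}$, so

$$\frac\rho{\rho_0}\ge\frac{K(1-e^{-1})^2}{4}\ge\frac{\min\{M,\chi\}}{200}.$$

**A pattern just above the threshold.** It remains to show that $\rho>\rho_0$ when $M\ge2$ and $\chi>1$. Since $\chi>1$, we can choose $0<A<B/(1-\gamma)$ with $2\eta(1-\gamma^2)A^2>1$. Then choose $n\ge3$ so large that

$$\omega_n:=1+\gamma^2-2\gamma\cos(2\pi/n)<2\eta(1-\gamma^2)A^2(1-\gamma)^2 .\tag{19}$$

Redefine $y_k:=\sin(2\pi k/n)$, and put $y_k':=y_k-\gamma y_{k+1}$ and $S_k:=\sum_{0\le j<k}y_j'$. Then $S_n=0$ and $S_k=(1-\gamma)\sum_{0\le j<k}y_j-\gamma y_k$. Over one period, $\sum y_k=0$ and $\sum y_k^2=n/2$, so $\sum_{j<k}y_jy_k=-n/4$. Consequently,

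$$\sum_{k<n}y_k'^2=\frac{n\omega_n}2,\qquad \sum_{k<n}y_kS_k=-\frac{(1+\gamma)n}4 .$$

Give two experts equal initial weights and targets $A\pm\epsilon y_k$. Their residuals are $(1-\gamma)A\pm\epsilon y_k'$, which have modulus below $B$ for small $\epsilon$. Over one period, both have cost

$$\ell_1=n(1-\gamma)^2A^2+\epsilon^2n\omega_n/2,$$

so their weights are equal again at its end. Their weighted average at index $k$ is

$$A-\epsilon y_k\tanh\big(2\eta(1-\gamma)A\epsilon S_k\big).$$

The gain over one period is therefore

$$G_1=nA^2+\eta(1-\gamma^2)A^2n\epsilon^2+O(\epsilon^4).$$

By (19), $(1-\gamma)^2G_1>\ell_1$ for small $\epsilon>0$.

To obtain a pattern, raise both targets linearly from $0$ to $A$, repeat the period many times, and lower both targets linearly to $0$. Ramps of length $k_0$ have residuals of modulus at most $(1-\gamma)A+A/k_0$, which is below $B$ for large $k_0$. They leave the weights unchanged and add the same fixed cost to both experts. With enough periods, $(1-\gamma)^2G>\ell$. Lemma 4 gives $\rho>\rho_0$, which completes (i). ∎
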